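# Detection Limits for Multiple Change-Points in a Gaussian Functional Sample: Product Classes, $p$-Variation and Cotype

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the detection of a drift with arbitrarily many change-points in $n$ independent Gaussian observations from a separable Banach space $\mathbb B$, the law of the noise being known. We first prove that the minimax detection radius of an arbitrary product class $\mathcal G=\mathcal F\times\Psi$ is at most a constant times the product of the radii of its factors. We then measure the drift by the $p$-variation of its CUSUM path and compare the problem with that of testing a constant mean. For variation along the best direction in $\Psi$, the two radii are comparable whenever $p>4/3$, and this exponent is sharp. For variation in the norm of $\mathbb B$, they are comparable, uniformly in $n$ and in the noise, if and only if $p\ge2$ or $\mathbb B$ has a cotype $q<p/(2-p)$. For the $(m,p)$-variation of $d$ principal components, we find the radius up to constants and give an explicit test attaining it.

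**Keywords:** $p$-variation; functional data; multiple change-points; minimax testing; cotype

**MSC:** 62R10; 62G10; 46B09

## 1. Introduction

Let $\mathbb B$ be a real separable Banach space, such as $L_2[0,1]$ or $C[0,1]$, and suppose that we observe

$$X_k=g_k+Y_k,\qquad k=1,\dots,n, \tag{1}$$

where the $Y_k$ are i.i.d. and centered, and $g=(g_1,\dots,g_n)\in\mathbb B^n$ is unknown. We wish to test $H_0:g=0$ against drifts that may change at any number of indices.

CUSUM tests for functional observations were built from principal components by Berkes et al. [1], from the $L_2$ norm by Aue et al. [2], and from the supremum norm by Dette et al. [3]. Liu et al. [4] found minimax rates for a single change in a high-dimensional mean.

To handle many changes, Danielius and Račkauskas [5] introduced the $\mathcal G$-sum process

$$\mu_n(f,\psi)=\sum_{k=1}^n\psi(X_k-\overline X_n)\lambda_{nk}(f),\qquad \lambda_{nk}(f)=n\int_{(k-1)/n}^{k/n}f(t)\,dt .$$

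It is indexed by $\mathcal G=\mathcal F\times\Psi$, where $\mathcal F\subset L_2[0,1]$ is a set of time weights and $\Psi\subset\mathbb B^*$ is a set of directions. For square integrable noise in $L_2$, they proved weak convergence when $\mathcal F$ is bounded in $s$-variation norm, $s<2$, and $\Psi$ has a finite entropy integral. This gives tests based on the $p$-variation of the CUSUM process for $p>2$, the range of the invariance principle in [6].

Weak convergence is only a sufficient condition for detection. We ask which classes $\mathcal G$, and which exponents $p$, can be handled by *some* test. Our benchmark is the problem of detecting a mean that is constant over the whole sample. For Gaussian noise of known law, we obtain three answers.

1. The detection radius of $\mathcal F\times\Psi$ is at most a constant times the product of the radii of $\mathcal F$ and $\Psi$ (Theorems 1 and 2). No entropy or tightness condition is needed.
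2. For the projected $p$-variation used in [5], the critical exponent is $4/3$. Above it, an unknown number of change-points costs only a constant factor over the benchmark, for every set of directions. Correspondingly, the condition $s<2$ becomes $s<4$ (Theorems 3 and 4).
3. For $p$-variation in the norm of $\mathbb B$, each change may use its own direction. The cost is then bounded, uniformly in the noise, exactly when $p\ge2$ or $\mathbb B$ has a cotype $q<p/(2-p)$ (Theorem 5).

The test in Theorem 3 is explicit. The tests for general norms come from the minimax theorem, and we make no claim about computing them.

Our lower bounds use Ingster's second moment method; see [7], which also treats $\ell_q$ norms and smoothness classes. That this method can be reversed after halving the signal is shown in [8, Theorem 2]. Proposition 1 adapts that fact to seminorms and serves here as a tool. Geometric bounds for general signal sets are studied in [9]. Theorem 1 is a counterpart for testing of Chevet's inequality [10], and Lemma 3 is a Haar version of the Sobolev-to-variation embedding in [11]. To our knowledge, the product theorem and the connection with cotype are new.

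Section 2 defines the detection radius and states the product theorem. Section 3 treats the variation alternatives. The longer proofs are collected in Section 4.

## 2. $\mathcal G$-Sum Process and Its Detection Radius

The following is in force throughout.

**Assumption 1.** *The random elements $Y,Y_1,Y_2,\dots$ of $\mathbb B$ are i.i.d., centered, Gaussian and not a.s. zero. Their law is known, and $n\ge2$.*

Fix $\alpha\in(0,1)$. We write $a\asymp b$ if $cb\le a\le Cb$, with positive constants depending only on $\alpha$ and on any parameters that are named. The CUSUM path of the drift is

$$G(t)=\int_0^t(g_{\lceil ns\rceil}-\overline g_n)\,ds,\qquad t\in[0,1],$$

so that $n^{-1}E\mu_n(f,\psi)=\int_0^1f\,d\psi(G)$.

Let $N(G)$ be a supremum of absolute values of continuous linear functionals of $G$. The *detection radius* $r_n(N)\in[0,\infty]$ is the infimum of those $r>0$ for which a possibly randomized test $\phi$ satisfies

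$$E_0\phi+E_g(1-\phi)\le\alpha\quad\text{whenever }N(G)>r. \tag{2}$$

All our tests depend only on the $X_k-\overline X_n$, so the results also hold for the null hypothesis of an unknown constant mean.

We write $r_n(\mathcal F\times\Psi)$ for the radius of $N(G)=\sup_{f\in\mathcal F,\psi\in\Psi}|\int f\,d\psi(G)|$. Each factor has its own radius:

- $r_n(\mathcal F)$ is the radius of $\sup_{f\in\mathcal F}|\int f\,dG|$ for real observations with $N(0,1)$ noise;
- $\rho(\Psi)$ is the radius, defined as in (2), for testing $\theta=0$ against $\sup_{\psi\in\Psi}|\psi(\theta)|>r$ from one observation $\theta+Y$.

For $n$ observations with a common mean, the last radius becomes $\rho(\Psi)/\sqrt n$. This is the benchmark. If $\Psi$ is bounded, then $\rho(\Psi)<\infty$, since one may reject for large $\|\theta+Y\|$.

To compute these radii we pass to separable Hilbert spaces, whose norms are denoted by $|\cdot|$. For a bounded random vector $U$ with independent copy $U'$, put

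$$D(U)=E\cosh\langle U,U'\rangle-1 .$$

For a subset $\mathcal A$ of the space, put

$$\|u\|_{\mathcal A}=\sup_{a\in\mathcal A}|\langle u,a\rangle|,\qquad \sigma(\mathcal A)=\sup_{a\in\mathcal A}|a|,\qquad \kappa(\mathcal A)=\sup\{E\|U\|_{\mathcal A}:D(U)\le1\}.$$

Let $H$ be the Cameron–Martin space of $Y$ and $T:H\to\mathbb B$ the inclusion, so that $E\psi(Y)^2=|T^*\psi|^2$.

**Proposition 1.** *For every $\Psi\subset\mathbb B^*$, we have $\rho(\Psi)\asymp\kappa(T^*\Psi)$.*

Our first main result concerns the set $\mathcal A\otimes\mathcal B=\{a\otimes b:a\in\mathcal A,\ b\in\mathcal B\}$.

**Theorem 1.** *Let $\mathcal A\subset H_1$ and $\mathcal B\subset H_2$ be subsets of separable Hilbert spaces, each containing a nonzero vector. Then*

$$\max\{\kappa(\mathcal A)\sigma(\mathcal B),\ \sigma(\mathcal A)\kappa(\mathcal B)\}\le\kappa(\mathcal A\otimes\mathcal B)\le320\,\kappa(\mathcal A)\kappa(\mathcal B). \tag{3}$$

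For Gaussian widths, Chevet's inequality says that the analogue of the left side has the correct order. For detection, the product on the right cannot be avoided. The unit ball of $\mathbb R^d$ has $\kappa\le(2d)^{1/4}$ by Lemma 1(a) below. If $\varepsilon,\varepsilon'$ are independent vectors of $d$ random signs, then $U=(2d^2)^{-1/4}\varepsilon\otimes\varepsilon'$ has $1+D(U)\le\sqrt2$, by comparison with Gaussian moments. Hence the product of two such balls has $\kappa\ge(d^2/2)^{1/4}$.

We now return to the sample. Let $\mathcal S_n\subset L_2[0,1]$ consist of the functions that are constant on each interval $((k-1)/n,k/n]$. For $u\in L_2([0,1];H)=L_2\otimes H$, define

$$F_u(t)=T\Big(\int_0^tu(s)\,ds-t\int_0^1u(s)\,ds\Big).$$

The map $(h_1,\dots,h_n)\mapsto u=\sqrt n\,h_{\lceil n\cdot\rceil}$ identifies the Cameron–Martin space of $(Y_1,\dots,Y_n)$ isometrically with $\mathcal S_n\otimes H$. If $g_k=Th_k$, then $F_u=\sqrt n\,G$. Proposition 1, applied in $\mathbb B^n$, therefore gives

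$$\sqrt n\,r_n(N)\asymp\sup\{E\,N(F_U):\ U\in\mathcal S_n\otimes H,\ D(U)\le1\}. \tag{4}$$

Let $\mathcal F_n$ be the set of orthogonal projections $f_n$ of $f-\int_0^1 f$ onto $\mathcal S_n$, for $f\in\mathcal F$.

**Theorem 2.** *Let Assumption 1 hold, and let $\sigma(\mathcal F_n)$ and $\sigma(T^*\Psi)$ be positive. With constants depending only on $\alpha$,*

$$c\max\Big\{r_n(\mathcal F)\,\sigma(T^*\Psi),\ \frac{\sigma(\mathcal F_n)\rho(\Psi)}{\sqrt n}\Big\}\le r_n(\mathcal F\times\Psi)\le C\,r_n(\mathcal F)\,\rho(\Psi).$$

*In particular, if $\mathcal F$ contains a nonconstant element and $\sigma(T^*\Psi)>0$, then $r_n(\mathcal F\times\Psi)=O(n^{-1/2})$ if and only if $r_n(\mathcal F)=O(n^{-1/2})$ and $\rho(\Psi)<\infty$.*

**Proof.** For $u\in\mathcal S_n\otimes H$, we have $\int f\,d\psi(F_u)=\langle u,f_n\otimes T^*\psi\rangle$. By (4),

$$\sqrt n\,r_n(\mathcal F\times\Psi)\asymp\kappa(\mathcal F_n\otimes T^*\Psi),\qquad \sqrt n\,r_n(\mathcal F)\asymp\kappa(\mathcal F_n).$$

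Now apply Theorem 1 and Proposition 1. For the last assertion, note that $f_n\to f-\int f$ in $L_2$, so $\liminf_n\sigma(\mathcal F_n)>0$. □

## 3. Variation Alternatives

For $1\le p<\infty$ and $F:[0,1]\to\mathbb B$, put

$$\|F\|_{(m,p)}=\sup_{0=t_0\le\dots\le t_m=1}\Big(\sum_{j=1}^m\|F(t_j)-F(t_{j-1})\|^p\Big)^{1/p},\qquad \|F\|_{(p)}=\sup_m\|F\|_{(m,p)}.$$

By convexity, partition points for the polygonal path $G$ can be moved to its knots. Thus $\|G\|_{(p)}=\|G\|_{(n,p)}$.

### 3.1. Testing with $m$ Segments and $d$ Components

Let $\psi_1(Y),\dots,\psi_d(Y)$ be independent and standard normal, as are standardized principal component scores. The population version of the statistic $T_{n,m}(d,p)$ of [5] is, up to normalization,

$$N_{m,d,p}(G)=\max_{i\le d}\|\psi_i(G)\|_{(m,p)} .$$

Let $\mathcal D_j$, $j\ge0$, be the dyadic intervals of length $2^{-j}$, and let $h_K$ be the $L_2$-normalized Haar function of $K\in\mathcal D_j$. With $J=\lfloor\log_2m\rfloor$ and $\beta=\min\{2-2/p,\,2/3\}$, set

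$$a_j=\begin{cases}2^{-\beta j},&j\le J,\\ 2^{-\beta J-3(j-J)/4},&j>J,\end{cases}\qquad\quad \omega_{m,p}=\begin{cases}1,&p>4/3,\\(\ln m)^{1/4},&p=4/3,\\ m^{1/p-3/4},&p<4/3.\end{cases}$$

Let $A$ be the operator on $L_2$ with $A1=0$ and $Ah_K=a_jh_K$ for $K\in\mathcal D_j$. Summing geometric series gives, with constants depending on $p$,

$$\|A\|=1,\qquad \|A\|_{HS}^2=\sum_j2^ja_j^2\asymp\omega_{m,p}^4. \tag{5}$$

Our statistics are quadratic functionals of the $\mathcal G$-sum process:

$$Q_i=\frac1n\sum_{j\ge0}a_j\sum_{K\in\mathcal D_j}\mu_n(h_K,\psi_i)^2 .$$

**Theorem 3.** *Let Assumption 1 hold. For $2\le m\le n$, $d\ge1$ and $1\le p<\infty$, with constants depending only on $\alpha$ and $p$,*

$$\sqrt n\,r_n(N_{m,d,p})\asymp(\ln(d+1))^{1/2}+\omega_{m,p}(\ln(d+1))^{1/4}.$$

*This rate is attained by the test that rejects when*

$$\max_{i\le d}(Q_i-E_0Q_i)>2\|A\|_{HS}\sqrt x+2x,\qquad x=\ln(2d/\alpha). \tag{6}$$

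For example, let a scalar mean alternate between $a$ and $-a$ on an even number $m$ of equal blocks. Then $\|G\|_{(p)}=am^{1/p-1}$, and test (6) with $p=1$ detects $a\ge Cm^{1/4}/\sqrt n$. In contrast, let $m\to\infty$ and $a=O(m^{1/2}/\sqrt n)$. By the triangle inequality, the normalized $p$-variation statistic with $p>2$ then has the same limit law as under $H_0$.

### 3.2. Testing Any Number of Change-Points along Arbitrary Directions

Put $N_{\Psi,p}(G)=\sup_{\psi\in\Psi}\|\psi(G)\|_{(p)}$. Let $\mathcal W_s$ be the space of real functions on $[0,1]$ with finite norm $\sup|f|+\|f\|_{(s)}$.

**Theorem 4.** *Let Assumption 1 hold, and let $\sigma(T^*\Psi)>0$.*

*(a) If $p>4/3$, then $r_n(N_{\Psi,p})\asymp\rho(\Psi)/\sqrt n$, with constants depending only on $\alpha$ and $p$.*

*(b) If $1\le p\le4/3$, then $\sqrt n\,r_n(N_{\Psi,p})\to\infty$.*

*(c) If $\mathcal F$ is the unit ball of $\mathcal W_s$, $s\ge1$, then $r_n(\mathcal F\times\Psi)=O(n^{-1/2})$ if and only if $s<4$ and $\rho(\Psi)<\infty$.*

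**Proof.** Let $\mathcal F^{(p)}$ consist of the step functions $\sum_jb_j\mathbf 1_{(t_{j-1},t_j]}$ with $\|b\|_{p/(p-1)}\le1$. As in [5], duality shows that $N_{\Psi,p}$ is the separation defined by $\mathcal F^{(p)}\times\Psi$. Theorem 3 with $d=1$ and $m=n$ gives $\sqrt n\,r_n(\mathcal F^{(p)})\asymp\omega_{n,p}$. The function $\mathbf 1_{(0,\lfloor n/2\rfloor/n]}$ shows that $\sigma(\mathcal F_n^{(p)})^2\ge2/9$. So (a) and (b) follow from Theorem 2.

If $s<4$, choose $p>4/3$ with $1/p+1/s>1$. Young's inequality [12] gives $|\int f\,d\psi(G)|\le C\|\psi(G)\|_{(p)}$ for $f\in\mathcal F$, and (a) applies. If $s\ge4$, then $\mathcal F\supset\frac13\mathcal F^{(4/3)}$, and (b) applies. The condition $\rho(\Psi)<\infty$ is necessary by Theorem 2. □

### 3.3. Testing Any Number of Change-Points without Projection

The separation $N_{\Psi,p}$ uses one direction for the whole sample, whereas $\|G\|_{(p)}$ accumulates changes in different directions. Write $r_{n,p}$ for the radius of $\|G\|_{(p)}$, and write $\rho$ for $\rho(\Psi)$ when $\Psi$ is the unit ball of $\mathbb B^*$.

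The space $\mathbb B$ has *cotype* $q\in[2,\infty)$ if there is a constant $C_q$ such that

$$\sum_i\|x_i\|^q\le C_q^q\,E\Big\|\sum_i\varepsilon_ix_i\Big\|^q$$

for all finite families $(x_i)$, where the $\varepsilon_i$ are independent random signs. Our second main result is the following.

**Theorem 5.** *Let Assumption 1 hold, and let $1\le p<\infty$.*

*(a) If $p\ge2$, then $r_{n,p}\asymp\rho/\sqrt n$, with constants depending only on $\alpha$.*

*(b) If $p<2$ and $\mathbb B$ has a cotype $q<p/(2-p)$, the same holds with constants depending only on $\alpha,p,q$ and $C_q$.*

*(c) In all remaining cases, $\sup_Y\sqrt n\,r_{n,p}/\rho\to\infty$ as $n\to\infty$, where $Y$ ranges over the nonzero centered Gaussian elements of $\mathbb B$.*

Thus the uniform comparison holds exactly in the following ranges.

| Space | Range of $p$ |
|---|---|
| Hilbert spaces and $L_q$, $1\le q\le2$ | $p>4/3$ |
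| $L_q$, $2<q<\infty$ | $p>2q/(q+1)$ |
| $C[0,1]$ | $p\ge2$ |

The value $p=2$ is always admissible, although a Brownian bridge has infinite 2-variation. Even for $p>2$, the theorem gives more than a bound on the size of the noise would. For standard Gaussian noise in $\ell_q^d$, $2\le q<\infty$, the proof shows that $\rho\le Cd^{1/(2q)}$, whereas $E\|Y\|$ has order $d^{1/q}$.

Part (c) concerns constants that are uniform in the noise. If the constant may depend on the noise, the range can be larger.

**Theorem 6.** *Let Assumption 1 hold.*

*(a) Let $\mathbb B=L_q[0,1]$, $1\le q<\infty$, and put $p_q=\max\{4/3,\,2q/(q+2)\}$. If $p>p_q$, then $r_{n,p}=O(n^{-1/2})$ for every $Y$. If $1\le p<p_q$, this fails for some $Y$.*

*(b) In $C[0,1]$, we have $r_{n,p}=O(n^{-1/2})$ for every $Y$ if and only if $p\ge2$.*

We do not settle the endpoint $p=p_q$ of Theorem 6(a) when $q>4$.

## 4. Proofs of Proposition 1 and Theorems 1, 3, 5 and 6

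All auxiliary random vectors $U,V,Z$ are bounded. For $I=[s,t]$, we write $F(I)=F(t)-F(s)$.

### 4.1. Duality and the Product Theorem

**Lemma 1.** *The functional $D$ has the following properties.*

*(a) $|EU^{\otimes2k}|^2\le(2k)!\,D(U)$. In particular, $E\langle BU,U\rangle\le\|B\|_{HS}\sqrt{2D(U)}$ for every Hilbert–Schmidt operator $B$.*

*(b) If $U$ and $V$ are independent, then $E\cosh\langle U,V\rangle-1\le\sqrt{D(U)D(V)}$.*

*(c) $D(tU)\le t^4D(U)$ for $|t|\le1$.*

*(d) If the $P_i$ are mutually orthogonal projections, then $\sum_iD(P_iU)\le D(U)$.*

*(e) If $U$ is symmetric in $H$, then the total variation distance between the laws of $TU+Y$ and $Y$ is at most $\frac12\sqrt{D(U)}$. Here $U$ and $Y$ are independent.*

**Proof.** For independent $U$ and $V$,

$$E\cosh\langle U,V\rangle-1=\sum_{k\ge1}\frac{\langle EU^{\otimes2k},EV^{\otimes2k}\rangle}{(2k)!}.$$

This gives (a)–(c). It also gives (d), because the projections $P_i^{\otimes2k}$ are mutually orthogonal. In (e), the Cameron–Martin formula shows that the $\chi^2$-divergence equals $Ee^{\langle U,U'\rangle}-1=D(U)$. □

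By (a), $\kappa$ is finite on finite sets. By separability and monotone convergence, $\kappa(\mathcal A)$ is the supremum of $\kappa$ over the finite subsets of $\mathcal A$.

The next lemma uses the equilibrium measure argument of classical potential theory.

**Lemma 2.** *Let $\tau>\kappa(\mathcal A)$.*

*(a) For every $U$,*

$$E\big[\|U\|_{\mathcal A}^2\mathbf 1\{\|U\|_{\mathcal A}>\tau\}\big]\le\tau^2\sqrt{D(U)}. \tag{7}$$

*(b) If $\mathcal A$ is finite, there is a random vector $V$ in its span with $D(V)\le1$ such that, for all $u$,*

$$\|u\|_{\mathcal A}\le4\tau\sup_{k\in\{1,2,4,\dots\}}\frac1k\big(E\langle u,V\rangle^{2k}\big)^{1/(2k)}. \tag{8}$$

**Proof.** Let $\mathcal A\ne\{0\}$ be finite. Projecting, we may work in its span, where the sphere $S=\{\|u\|_{\mathcal A}=\tau\}$ is compact. Choose a probability measure $\nu$ on $S$ minimizing $D$, and call the minimum $D_0$. Since $\tau>\kappa(\mathcal A)$, we have $D_0>1$.

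Differentiating along $(1-t)\nu+t\delta_u$ at $t=0$ gives

$$\int(\cosh\langle u,v\rangle-1)\,\nu(dv)\ge D_0,\qquad u\in S.$$

Let $V$ have law $D_0^{-1}\nu+(1-D_0^{-1})\delta_0$. Then $D(V)=1/D_0<1$, and $\varphi(u):=E\cosh\langle u,V\rangle-1\ge1$ on $S$.

Since $\varphi(tu)\ge t^2\varphi(u)$ for $t\ge1$, we have $\|u\|_{\mathcal A}^2\le\tau^2\varphi(u)$ whenever $\|u\|_{\mathcal A}\ge\tau$. Lemma 1(b) now gives (7) for finite $\mathcal A$. Monotone convergence gives it in general.

For (b), take $u\in S$ and let $\eta$ be the supremum in (8). Rounding $j$ up to a power of two shows that $E\langle u,V\rangle^{2j}\le(2j\eta)^{2j}$ for all $j\ge1$. Hence $1\le\varphi(u)\le\sum_{j\ge1}(e\eta)^{2j}$, which forces $\eta>1/4$. Homogeneity gives (8). □

**Proof of Proposition 1.** Put $\mathcal A=T^*\Psi$ and $\kappa=\kappa(\mathcal A)$.

*Lower bound.* We may assume that $\Psi$ is finite and $\kappa>0$. Choose $U$ with $D(U)\le1$ and $E\|U\|_{\mathcal A}\ge\kappa/2$. By (7), $E\|U\|_{\mathcal A}^2\le2\kappa^2$. The Paley–Zygmund inequality gives $P(\|U\|_{\mathcal A}>\kappa/4)\ge1/32$.

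Condition $U$ on this event and multiply it by an independent sign. As $\cosh-1\ge0$, the resulting vector $U_1$ has $D(U_1)\le32^2$. Take $t^2=(1-\alpha)/32$. By Lemma 1(c,e), the laws of $tTU_1+Y$ and $Y$ are at distance at most $(1-\alpha)/2$. Thus $\rho(\Psi)\ge t\kappa/4$.

*Upper bound for finite $\Psi$.* We use only the vector $(\psi(\theta+Y))_{\psi\in\Psi}$. A mean outside the linear support of its null law is detected without error. The remaining experiment is $N(u,I)$ on the span of $\mathcal A$, with alternative $\|u\|_{\mathcal A}>r$. Let $\gamma=N(0,I)$, $L_u(x)=e^{\langle u,x\rangle-|u|^2/2}$ and $b=\alpha/4$.

Suppose that no test has total error at most $\alpha$. Tests form a convex weak* compact subset of $L_\infty(\gamma)$. The minimax theorem therefore gives a finitely supported prior $\pi$ on the alternative against which every test has total error greater than $3b$.

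Put $L=\int L_{u/2}\,\pi(du)$ and $\Omega=\{L\le1/b\}$. The set $\Omega$ is convex, and $\gamma(\Omega^c)\le b$. Considering the test $\mathbf 1_{\Omega^c}$, we obtain $\int\gamma(\Omega-u)\,\pi(du)>2b$. Hence

$$M=\{u:\gamma(\Omega-u)\ge b\}$$

has $\pi(M)\ge b$. Since $\gamma$ is log-concave, $M$ is convex. It follows that

$$\frac1b\ge\int_\Omega L^2d\gamma=\iint e^{\langle u,v\rangle/4}\,\gamma\Big(\Omega-\frac{u+v}2\Big)d\pi\,d\pi\ge b\iint_{M\times M}e^{\langle u,v\rangle/4}d\pi\,d\pi .$$

Let $U$ have law $\pi(\cdot\mid M)$. The odd moments $E\langle U,U'\rangle^j=|EU^{\otimes j}|^2$ are nonnegative, so $D(U/2)\le b^{-4}$. Then $D(bU/2)\le1$, and $\kappa\ge br/2$. Consequently a test exists for each $r>8\kappa/\alpha$.

*General $\Psi$.* Fix $r>8\kappa/\alpha$. By separability, the alternative is the union of countably many open sets $\{|\psi_i(\theta)|>r\}$. Let $\phi_l$ have total error at most $\alpha$ against the first $l$ of them. By Mazur's lemma in $L_2(P_0)$, there are convex combinations $\widetilde\phi_l$ of $\phi_l,\phi_{l+1},\dots$ that converge $P_0$-a.s. Dominated convergence under $P_0$ and Fatou's lemma under $P_\theta$ show that $\limsup_l\widetilde\phi_l$ has total error at most $\alpha$ at every alternative $\theta$. □

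**Proof of Theorem 1.** For nonzero $a\in\mathcal A$ and $U$ in $H_2$, the vector $(a/|a|)\otimes U$ has the same value of $D$ as $U$. Its $\mathcal A\otimes\mathcal B$ seminorm is at least $|a|\,\|U\|_{\mathcal B}$. This and the symmetric construction give the lower bound.

For the upper bound, we may assume that $\mathcal A,\mathcal B$ are finite and span $H_1,H_2$. Take $\tau_1>\kappa(\mathcal A)$ and $\tau_2>\kappa(\mathcal B)$, and let $V_1,V_2$ be independent vectors given by Lemma 2(b).

Below, $k$ and $l$ are powers of two. Let $\mathcal C^i_k\subset H_i$ be the symmetric compact convex set with support function $k^{-1}(E\langle\cdot,V_i\rangle^{2k})^{1/(2k)}$. By (8) and the separation theorem,

$$\mathcal A\subset4\tau_1\,\overline{\operatorname{conv}}\bigcup_k\mathcal C_k^1,\qquad \mathcal B\subset4\tau_2\,\overline{\operatorname{conv}}\bigcup_l\mathcal C_l^2 .$$

Writing $u(x,y)=\langle u,x\otimes y\rangle$, we get by bilinearity

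$$\|u\|_{\mathcal A\otimes\mathcal B}\le16\tau_1\tau_2\sup_{k,l}M_{kl}(u),\qquad M_{kl}(u)=\sup_{x\in\mathcal C_k^1,\,y\in\mathcal C_l^2}u(x,y). \tag{9}$$

Suppose that $k\le l$. Then

$$M_{kl}(u)^{2l}=l^{-2l}\sup_{x\in\mathcal C_k^1}E\,u(x,V_2)^{2l}\le(kl)^{-2l}E_{V_2}\big(E_{V_1}u(V_1,V_2)^{2k}\big)^{l/k}.$$

Since $l/k$ is an integer, we can expand the last power using $l/k$ independent copies of $V_1$. After identifying $(H_1\otimes H_2)^{\otimes2l}$ with $H_1^{\otimes2l}\otimes H_2^{\otimes2l}$, the last expectation becomes

$$\Big\langle u^{\otimes2l},\ (EV_1^{\otimes2k})^{\otimes l/k}\otimes EV_2^{\otimes2l}\Big\rangle .$$

Let $D(U)\le1$. The Cauchy–Schwarz inequality, Lemma 1(a) and $\sqrt{(2j)!}\le(2j)^j$ give

$$EM_{kl}(U)^{2l}\le(kl)^{-2l}(2l)^l(2k)^l(2l)^l=(8/k)^l.$$

The case $l\le k$ is symmetric. Using $y\le4+4(y/4)^{2l}$ for $y\ge0$, we conclude that

$$E\sup_{k,l}M_{kl}(U)\le4+8\sum_l\sum_{k\le l}(2k)^{-l}\le20 .$$

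Together with (9), this proves (3). □

### 4.2. Haar Expansions and Random Drifts

Let $\Lambda_K(t)=\int_0^th_K$. For any interval $I$, we have $|\Lambda_K(I)|\le|I\cap K|\,|K|^{-1/2}$. Moreover, $\Lambda_K(I)\neq0$ for at most two intervals $K$ in each $\mathcal D_j$.

**Lemma 3.** *Let $\mathbb B=H=\mathbb R$, and let $A$ be the operator in (5). For all $u\in L_2$,*

$$\|F_u\|_{(m,p)}^2\le C_p\langle Au,u\rangle .$$

**Proof.** By monotonicity in $p$, assume that $p\le3/2$, so that $1-\beta=(2-p)/p$. Put $u_K=\langle u,h_K\rangle$ and

$$e(I)=\sum_ja_j\sum_{K\in\mathcal D_j}u_K^2\frac{|I\cap K|}{|K|},\qquad w(I)=2\sum_ja_j^{-1}\min\{|I|,2^{-j}\}.$$

Since $F_u(I)=\sum_Ku_K\Lambda_K(I)$, the Cauchy–Schwarz inequality gives $F_u(I)^2\le e(I)w(I)$. Over any partition, $\sum_Ie(I)=\langle Au,u\rangle$.

Let $p>1$. The levels $j\le J$ contribute at most $C|I|^{1-\beta}$ to $w(I)$, and the levels $j>J$ at most $Cm^{-(1-\beta)}$. Thus $w(I)^{p/(2-p)}\le C(|I|+1/m)$. For a partition into $m$ intervals, Hölder's inequality gives

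$$\sum_I|F_u(I)|^p\le\Big(\sum_Ie(I)\Big)^{p/2}\Big(\sum_Iw(I)^{p/(2-p)}\Big)^{1-p/2}\le C\langle Au,u\rangle^{p/2}.$$

For $p=1$, apply this argument to the levels $j>J$ only. The remaining part of $F_u$ has total variation at most $(\sum_{j\le J}\sum_{K\in\mathcal D_j}u_K^2)^{1/2}$, and $a_j=1$ on those levels. □

All our lower bounds for many changes come from one construction. Different parts of the sample oscillate at different, randomly chosen scales.

**Lemma 4.** *Let $2\le m\le n$ and $J=\lfloor\log_2m\rfloor$. Let $\mathcal L\subset\{0,\dots,J-1\}$ have $L\ge1$ elements and minimum $j_0$, and let $1\le w\le2^{j_0}/L$. Suppose that, for $j\in\mathcal L$, there are symmetric vectors $Z_j$ in $H$ with*

$$D(Z_j)\le\delta_j:=wL2^{-j-1},\qquad \|TZ_j\|\ge z_j\ \text{ a.s.}$$

*Then there is a symmetric vector $U$ in $\mathcal S_n\otimes H$ with $D(U)\le2^w-1$ and*

$$\|F_U\|_{(m,p)}\ge\tfrac13\min_{j\in\mathcal L}2^{j(1/p-1/2)}z_j\quad\text{a.s.} \tag{10}$$

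**Proof.** Put $\ell=2^J\lfloor n2^{-J}\rfloor/n\in[1/2,1]$. The normalized Haar functions of $[0,\ell]$ of levels less than $J$ belong to $\mathcal S_n$.

Divide $[0,\ell]$ into $B=2^{j_0}$ equal regions. In each region, choose $j\in\mathcal L$ uniformly and independently. Give the $2^{j-j_0}$ Haar functions of that level in that region independent copies of $Z_j$ as coefficients. Let $U$ be the resulting sum.

Different levels and different regions are orthogonal. Therefore

$$1+D(U)=\Big(1+\frac1{L^2}\sum_{j\in\mathcal L}\big[(1+D(Z_j))^{2^{j-j_0}}-1\big]\Big)^B.$$

Each square bracket is at most $e^{wL/(2B)}-1\le2wL/(3B)$, because $wL\le B$. Hence $1+D(U)\le e^{2w/3}\le2^w$.

Partition at the endpoints and midpoints of the supports used, and extend the last interval to $1$. This gives at most $2^J\le m$ intervals. A region with level $j$ contributes at least $2^{j-j_0}(2^{-j/2}z_j/3)^p$ to the variation sum. Adding over the $B$ regions gives (10). □

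We use two choices of $\mathcal L$. The *single-level* choice is $\{J-1\}$. The *multilevel* choice, for $J\ge2$, is $\{j:J/2\le j<J\}$, for which $L=\lfloor J/2\rfloor$ and $2^{j_0}\ge2^L$. In every case, $\delta_j\le1/2$.

**Proof of Theorem 3.** The step function $\xi_i=\sqrt n\,\psi_i(X_{\lceil n\cdot\rceil})$ is Gaussian in $\mathcal S_n$, with identity covariance and some mean $u_i$. We have $Q_i=\langle A\xi_i,\xi_i\rangle$.

The inequality of Laurent and Massart [13, Lemma 1] states that, for a standard Gaussian vector $\xi$ and a positive semidefinite matrix $B$,

$$P\big(\langle B\xi,\xi\rangle-\operatorname{tr}B>2\|B\|_{HS}\sqrt x+2\|B\|x\big)\le e^{-x}.$$

Applied to the compression of $A$ to $\mathcal S_n$, it shows that test (6) has level at most $\alpha/2$.

Under an alternative, $Q_i-E_0Q_i$ has mean $b_i=\langle Au_i,u_i\rangle$ and variance at most $2\|A\|_{HS}^2+4b_i$. By Chebyshev's inequality, the type II error is at most $\alpha/2$ once $\max_ib_i\ge C(\|A\|_{HS}\sqrt x+x)$. Lemma 3 gives $\max_ib_i\ge cnN_{m,d,p}(G)^2$. With (5), this proves the upper bound.

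For the lower bound, note that the vectors $e_i=T^*\psi_i$ are orthonormal. Let $U_0$ take values in $\mathcal S_n$, and let $\iota$ be independent and uniform on $\{1,\dots,d\}$. Then $D(U_0\otimes e_\iota)=D(U_0)/d$. By (4), it suffices to construct scalar drifts with $D(U_0)\le d$ and large variation. Put $w=\log_2(d+1)$.

First take $U_0=(\ln(d+1))^{1/2}h$, where $h$ is the normalized Haar function of the interval $[0,2\lfloor n/2\rfloor/n]$. This gives the lower bound $c\sqrt w$, and settles $p>4/3$.

In the other cases, use Lemma 4 with $Z_j=\pm\delta_j^{1/4}$, for which $D(Z_j)=\cosh\sqrt{\delta_j}-1\le\delta_j$.

- Let $p<4/3$. If $w\le2^{J-1}$, the single-level choice gives $cw^{1/4}m^{1/p-3/4}$. Otherwise this quantity is at most $C\sqrt w$.
- Let $p=4/3$ and $L=\lfloor J/2\rfloor$. If $L\ge\max\{4,w\}$, then $wL\le2^L$, and the multilevel choice gives $c(wL)^{1/4}$. Otherwise $(w\ln m)^{1/4}\le C\sqrt w$. □

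### 4.3. The Role of Cotype

From now on, $\kappa$ denotes $\kappa(\mathcal A)$ for $\mathcal A=\{T^*\psi:\|\psi\|\le1\}$. Thus $\|u\|_{\mathcal A}=\|Tu\|$, and $\kappa\asymp\rho$ is positive and finite.

The idea of the next lemma is as follows. If $D(Z)$ is small, then many independent copies of $Z$ can be added before their sum becomes detectable. Cotype forces the norm of the sum to grow, so each copy must be small.

**Lemma 5.** *Let $\mathbb B$ have cotype $q$. If $Z$ takes values in $H$ and $D(Z)\le1$, then*

$$(E\|TZ\|^2)^{1/2}\le C\kappa\,D(Z)^{1/(2q)},$$

*where $C$ depends only on $q$ and $C_q$.*

**Proof.** Put $\delta=D(Z)$. If $\delta=0$, then $Z=0$ by Lemma 1(a), so assume that $\delta>0$. By (7), the event $\|TZ\|>2\kappa$ contributes at most $4\kappa^2\delta^{1/2}\le4\kappa^2\delta^{1/q}$ to the second moment.

It remains to treat $Z_0=\varepsilon Z\mathbf 1\{\|TZ\|\le2\kappa\}$, where $\varepsilon$ is an independent sign. Note that $D(Z_0)\le\delta$. Set

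$$\eta=(8\cdot3^q)^{-1},\qquad M=\lfloor\eta/(2\sqrt\delta)\rfloor.$$

If $M=0$, the bound $\|TZ_0\|\le2\kappa$ suffices. Otherwise, let $S$ be the sum of $M$ independent copies of $TZ_0$.

Adding an independent vector does not increase total variation distance. Introducing the summands one at a time and using Lemma 1(e), we find that the laws of $S+Y$ and $Y$ are at distance at most $M\sqrt\delta/2\le\eta/4$.

Apply Proposition 1 with $\eta/4$ in place of $\alpha$. It gives $r\le C\kappa$ and a test of level at most $\eta/4$ whose power is at least $1/2$ when $\|\theta\|>r$. Applying this test to $S+Y$ yields $\frac12P(\|S\|>r)\le\eta/2$.

We now use the Hoffmann-Jørgensen inequality [14, Proposition 6.8]. If a sum $S$ of independent symmetric vectors $\zeta_i$ satisfies $P(\|S\|>r)\le(8\cdot3^q)^{-1}$, then

$$E\|S\|^q\le2\cdot3^q\big(E\max_i\|\zeta_i\|^q+r^q\big).$$

Hence $E\|S\|^q\le C\kappa^q$. By symmetry and cotype, $M\,E\|TZ_0\|^q\le C_q^qE\|S\|^q$. Since $M\ge\eta/(4\sqrt\delta)$ and $q\ge2$, the result follows. □

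**Lemma 6.** *Let $0<b\le1/2$, and suppose that $(E\|TZ\|^2)^{1/2}\le C_0D(Z)^b$ whenever $D(Z)\le1$. If $1\le p\le2$ and $1/p<1/2+b$, then*

$$E\|F_U\|_{(p)}\le C_{p,b}\,C_0$$

*for every $U$ in $L_2\otimes H$ with $D(U)\le1$.*

**Proof.** Let $U_K\in H$ be the Haar coefficients of $U$. By Lemma 1(d), $\sum_KD(U_K)\le1$. Pointwise, $F_U=\sum_jF_j$, where $F_j=\sum_{K\in\mathcal D_j}\Lambda_KTU_K$.

An increment of $F_j$ has at most two nonzero terms, and $\Lambda_K$ has total variation $2^{-j/2}$. Therefore

$$\|F_j\|_{(p)}\le2\cdot2^{-j/2}\Big(\sum_{K\in\mathcal D_j}\|TU_K\|^p\Big)^{1/p}.$$

The inequalities of Jensen and Hölder give

$$E\|F_j\|_{(p)}\le2C_0\,2^{-j/2}\Big(\sum_{K\in\mathcal D_j}D(U_K)^{bp}\Big)^{1/p}\le2C_0\,2^{j(1/p-1/2-b)}.$$

These bounds are summable over $j$. □

**Proof of Theorem 5.** Since $\|G\|_{(p)}\ge\|G(\lfloor n/2\rfloor/n)\|$, Theorem 2 with a single time weight gives $r_{n,p}\ge c\rho/\sqrt n$ for all $p$. The upper bound in (b) follows from (4) and Lemmas 5 and 6, because $q<p/(2-p)$ is equivalent to $1/p<1/2+1/(2q)$.

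*Upper bound in (a).* It suffices to take $p=2$. Let $\mathcal I\subset L_2$ be the set of indicators of intervals. For real $u$, we have $\|u\|_{\mathcal I}\le\|F_u\|_{(3,1)}+|\int_0^1u|$. Lemmas 3 and 1(a) thus show that $\kappa(\mathcal I)<\infty$. By Theorem 1, there is an absolute constant $C$ such that

$$\tau:=C\kappa>\kappa(\mathcal I\otimes\mathcal A).$$

We cover intervals by shifted dyadic windows, as in [15]. The windows of level $j\ge1$ are $R=[i2^{-j},(i+2)2^{-j}]$, $0\le i\le2^j-2$. Put

$$M_R(u)=|R|^{-1/2}\sup_{I\subset R}\Big\|T\int_Iu\Big\|,$$

the supremum being over intervals. Under the unitary rescaling of $L_2(R)$ onto $L_2[0,1]$, this is the seminorm of $\mathcal I\otimes\mathcal A$. So (7) gives

$$E\big[M_R(U)^2\mathbf 1\{M_R(U)>\tau\}\big]\le\tau^2\sqrt{D(\mathbf 1_RU)}. \tag{11}$$

Let $D(U)\le1$. We may assume that $\int_0^1U=0$, since centering preserves $F_U$ and does not increase $D$.

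Every interval $I$ of positive length lies in a window $R$ with $|R|<4|I|$. In a partition, at most four intervals are assigned to the same window. Consequently,

$$\|F_U\|_{(2)}^2\le4\tau^2+4\sum_R|R|\,M_R(U)^2\mathbf 1\{M_R(U)>\tau\}.$$

The windows of level $j$ form two nonoverlapping families. By Lemma 1(d), the values $D(\mathbf 1_RU)$ on that level sum to at most $2$, so their square roots sum to at most $2^{(j+1)/2}$. By (11),

$$E\|F_U\|_{(2)}^2\le4\tau^2+4\tau^2\sum_{j\ge1}2^{1-j}2^{(j+1)/2}\le C\kappa^2 .$$

Now apply (4).

*Part (c).* For $p\le4/3$, use Theorem 4(b) with $\Psi$ the dual unit ball, since $\|G\|_{(p)}\ge N_{\Psi,p}(G)$.

Let $4/3<p<2$, and let $q_*$ be the infimum of the cotypes of $\mathbb B$, with $q_*=\infty$ if there are none. By hypothesis, $q_*\ge p/(2-p)>2$, so $\mathbb B$ is infinite-dimensional. The Maurey–Pisier theorem [16] states that such a space contains $(1+\epsilon)$-isomorphic copies of $\ell_{q_*}^d$ for all $d$ and all $\epsilon>0$. If $q_*=\infty$, it therefore contains such copies of every finite-dimensional space.

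In either case, there is a finite $q\ge p/(2-p)$ with the following property. For each $d$, some linear map $T:\mathbb R^d\to\mathbb B$ satisfies

$$\|x\|_q\le\|Tx\|\le2\|x\|_q .$$

Take $d=2n$, and let $Y$ be the image under $T$ of a standard Gaussian vector.

We first bound $\rho$. Let $Z$ have coordinates $Z^{(i)}$ and $D(Z)\le1$. Since $|x|^q\le C(\cosh x-1)$, Lemma 1(b) with $V=1$ gives $E|Z^{(i)}|^q\le C\sqrt{D(Z^{(i)})}$. By Lemma 1(d), $E\|Z\|_q^q\le C\sqrt d$. Thus

$$\rho\le Cd^{1/(2q)}. \tag{12}$$

Next, for $n\ge4$, apply Lemma 4 with $m=n$, $w=1$ and the multilevel choice. Since $\delta_j\ge1/n$, we have $k_j:=\lfloor(\delta_jd/2)^{1/2}\rfloor\ge1$. Choose $k_j$ disjoint blocks of $\lfloor d/k_j\rfloor$ coordinates. Independently in each block, put a random sign in one uniformly chosen coordinate. Let $Z_j$ be the resulting vector, with zeros elsewhere. Then $\|TZ_j\|\ge k_j^{1/q}$, and

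$$D(Z_j)=\Big(1+\frac{\cosh1-1}{\lfloor d/k_j\rfloor}\Big)^{k_j}-1\le e^{1.1k_j^2/d}-1\le\delta_j .$$

As $1/p-1/2-1/(2q)\ge0$, relations (4) and (10) give $\sqrt n\,r_{n,p}\ge c(Ld)^{1/(2q)}$. Dividing by (12), we obtain

$$\sqrt n\,r_{n,p}/\rho\ge c(\ln n)^{1/(2q)}\to\infty .\qquad\square$$

**Proof of Theorem 6.** Theorem 5(a) covers $p\ge2$, and Theorem 4(b) gives failure for $p\le4/3$. We may therefore assume that $4/3<p<2$. In this proof, constants may depend on $Y$.

*Sufficiency in $L_q$.* Since $p>p_q$, there is $s>\max\{4,q\}$ with $1/p<1/2+1/s$. For an orthonormal basis $(e_i)$ of $H$, put $v(t)=\sum_i(Te_i)(t)e_i$. The Gaussian series for $Y$ shows that $\int|v(t)|^qdt$ is a constant multiple of $E\|Y\|^q<\infty$. Also, $Tu(t)=\langle u,v(t)\rangle$ a.e.

Draw $t$ with density proportional to $|v(t)|^q$, and set $V=v(t)/|v(t)|$. Then

$$\|Tu\|\le C\big(E|\langle u,V\rangle|^s\big)^{1/s}. \tag{13}$$

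Let $Z$ be independent of $V$, with $\delta=D(Z)\in(0,1]$. The operator $\Sigma=E(V\otimes V)$ has trace one. Let $P_0$ be its spectral projection for $[0,\delta]$, and let $P_i$ be that for $(2^{i-1}\delta,2^i\delta]$, $i\ge1$.

Since $\cosh x-1\le x^2$ on $[-1,1]$, we have $D(P_0V)\le\|P_0\Sigma\|_{HS}^2\le\delta$. By Lemma 1(b),

$$E|\langle P_0Z,V\rangle|^s\le C\big(E\cosh\langle Z,P_0V\rangle-1\big)\le C\delta .$$

For $i\ge1$, we have $E|\langle P_iu,V\rangle|^s\le2^i\delta\,|P_iu|^s$. The rank of $P_i$ is at most $2^{1-i}/\delta$, so Lemma 1(a) gives $E|P_iZ|^2\le2^{1-i/2}$. By (13) and the triangle inequality,

$$(E\|TZ\|^2)^{1/2}\le C\delta^{1/s}\Big(1+\sum_{i\ge1}2^{i/s-i/4}\Big)\le C\delta^{1/s}.$$

Lemma 6 and (4) now give $r_{n,p}=O(n^{-1/2})$.

*Necessity.* Treat $C[0,1]$ as the case $q=\infty$. The remaining exponents satisfy $1/p>1/2+1/q$, which forces $q>4$. Take disjointly supported functions $x_i\in\mathbb B$ of norm one and independent standard normal variables $\xi_i$. The series

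$$Y=\sum_{i\ge1}\frac{\xi_ix_i}{i^{1/q}\ln(i+1)}$$

converges a.s. in $\mathbb B$. Let $(e_i)$ be the corresponding orthonormal basis of $H$.

Take $Z=\pm e_\iota$, with $\iota$ uniform on $\{1,\dots,n\}$. Then $D(Z)\le1/n$ and $\|TZ\|\ge n^{-1/q}/\ln(n+1)$. Lemma 4 with $m=n$, $w=1$ and the single-level choice, together with (4), gives

$$\sqrt n\,r_{n,p}\ge\frac{c\,n^{1/p-1/2-1/q}}{\ln(n+1)}\to\infty .\qquad\square$$
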